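# On the Depth Dependence of the Learning Rates of Wide Neural Networks on $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural tangent kernels (NTKs) of fully connected ReLU networks with $L\ge2$ hidden layers share one reproducing kernel Hilbert space (RKHS) and one eigenvalue decay rate. Depth is therefore believed not to affect learning rates in the kernel regime. We prove that this belief fails for inputs distributed on $\mathbb R^d$. For Gaussian inputs, each depth has a smooth target that it learns at rate $n^{-1}$, while every other depth attains only $n^{-(d+1)/(2d+1)}$, both up to logarithms and even with oracle stopping. The slower rate is the worst case over an RKHS ball, and it is also the rate of every nonzero affine function. For inputs with polynomial tails, we determine the exact rate for linear targets and, in even dimensions, for generic smooth targets. The generic exponent strictly improves with each added layer.

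## 1 Introduction

Why depth helps is a basic question about neural networks. The NTK theory (Jacot et al., 2018) is a natural place to ask it, because it reduces the training of a wide network to kernel regression, where rates can be computed. The accepted answer is that depth does not help in this regime: on the sphere, the NTKs of all depths have the same eigenfunctions and comparable eigenvalues (Bietti and Bach, 2021).

Li et al. (2024a) carried the theory from the sphere to general distributions on $\mathbb R^d$. They proved that the eigenvalues decay as $i^{-(d+1)/d}$ at every depth. They also showed that an early-stopped wide network attains the minimax rate $n^{-s(d+1)/(s(d+1)+d)}$ on the interpolation space $[\mathcal H]^s$ of the RKHS. Depth appears in neither formula. However, $[\mathcal H]^s$ is defined through eigenfunctions that are unknown off the sphere. The theory thus does not say which $s$ belongs to a given smooth function, even a linear one, or whether $s$ depends on the depth.

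In this work we answer both questions for distributions with full support. The starting point is the transformation of Li et al., which maps $\mathbb R^d$ onto an open hemisphere. Besides its cusp on the diagonal, the NTK has a second cusp at antipodal pairs, whose relative strength $\rho_L$ depends on the depth. An open hemisphere contains no antipodal pair, but its boundary is invariant under the antipodal map. We show that the kernel representation of a smooth target is typically singular on this boundary, and that this singularity determines the learning rate.

### 1.1 Related works

**Depth in the kernel regime.** Bietti and Bach (2021) and Chen and Xu (2021) showed that the RKHS does not depend on the depth. Holzmüller and Schölpple (2025) extended this to many other activations. Recent work uses this invariance to obtain lower bounds at all depths (Ganguli and Constantinescu, 2026), or derives optimal rates for deep networks under an assumed source condition (Zhou et al., 2026). We know of no earlier separation between the rates of two fixed depths $L,L'\ge 2$.

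**Rates for specific targets.** Velikanov and Yarotsky (2021) derived the loss exponents $1/(d+1)$ for indicator functions and $3/(d+1)$ for random network targets, under general densities. These exponents come from the roughness of the target. Our targets are smooth, and the obstruction lies at infinity.

**Boundary effects.** It is classical that boundaries limit the rates of smoothing splines (Rice and Rosenblatt, 1983). The closest conceptual precedent is Karvonen et al. (2025). They point out that, on bounded domains, kernels with equivalent Sobolev norms can impose different hidden boundary conditions for faster convergence. Our input distributions have no boundary in $\mathbb R^d$, and in Theorem 4 the exponent itself varies with the kernel.

### 1.2 Our contributions

Our main contribution is a depth separation in the kernel regime, in two forms. For light tails, including Gaussians, no depth dominates another, and the gap is the full distance from the parametric rate to the worst-case rate (Theorem 8). For polynomial tails and even $d$, the depths form a strict hierarchy on generic smooth targets, with exact exponents (Theorem 7). All lower bounds hold simultaneously for all stopping times.

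The proofs adapt several classical ideas: power-type solutions of pseudodifferential boundary problems (Eskin, 1981), dual singular functions (Grisvard, 1985), inward translations (Savaré, 1998), and a sector argument in the spirit of Helson and Szegő (1960).

### 1.3 Notations

Throughout, $d\ge2$ and $L\ge2$ are fixed, $r=(d+1)/2$ and $\beta=(d+1)/d$. The constants in $\lesssim$ and $\asymp$ may depend on $d$, the depths, the distribution, the noise level and the target.

Points of $\mathbb S^d$ are written $\omega=(\omega_1,\dots,\omega_d,z)$, and $\mathbb S_+=\{z>0\}$. We put $Ju(\omega)=u(-\omega)$ and $\Lambda=(1-\Delta)^{1/2}$. The Sobolev space $H^s$ on $\mathbb S^d$ has norm $\|u\|_s=\|\Lambda^su\|_{L^2}$, and $H^s_+$ is its subspace of elements supported in $\{z\ge0\}$. The pairing $\langle\cdot,\cdot\rangle$ extends integration against surface measure. Finally, $Q_N$ projects onto the spherical harmonics of degrees $N\le k<2N$.

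## 2 Analysis of the Loss Decay Rate

### 2.1 The integral operator and the loss

Let $\kappa_0(u)=1-\frac1\pi\arccos u$ and $\kappa_1(u)=u\kappa_0(u)+\frac1\pi\sqrt{1-u^2}$, and let $\kappa_1^{(j)}$ be the $j$-fold composition. Put $\tilde x=(x,1)$ and $\Phi(x)=\tilde x/\|\tilde x\|$. The NTK of Li et al. (2024a) is
$$K_L(x,x')=\|\tilde x\|\|\tilde x'\|\,k_L(\Phi(x)\cdot\Phi(x'))+1,\qquad k_L(u)=\sum_{i=0}^L\kappa_1^{(i)}(u)\prod_{j=i}^{L-1}\kappa_0(\kappa_1^{(j)}(u)).$$
The input distribution $\mu$ has a positive continuous density $p$ that satisfies one of two conditions.

**Condition 1 (polynomial tails).** $p(x)\asymp\|\tilde x\|^{-(d+a)}$ for some $a\ge3$.

**Condition 2 (light tails).** $p$ is $C^1$, and for some $\gamma\ge1$ we have $p(x)\lesssim\exp(-\|x\|^{1/\gamma})$ and $\|\nabla\ln p(x)\|\lesssim\|\tilde x\|^\gamma$.

The first covers Student distributions with $a$ degrees of freedom. The second covers nondegenerate Gaussians and their finite mixtures.

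Let $\mathcal H$ be the RKHS of $K_L$ and let $T$ be its integral operator on $L^2(\mu)$, with eigenpairs $(\lambda_i,e_i)$. Under either condition, $\lambda_i\asymp i^{-\beta}$ by Li et al. (2024a, Theorem 10). The loss of the population gradient flow for a target $f$ is
$$\mathcal E_L(t)=\|e^{-tT}f\|^2_{L^2(\mu)}.$$
For $f=\sum_i f_ie_i\in\mathcal H$, let $\mathfrak m$ put mass $f_i^2/\lambda_i$ at each $\lambda_i$. Then $\mathcal E_L(t)=\int ue^{-2tu}\,d\mathfrak m(u)$. Define
$$D(\lambda)=\int\frac{\lambda}{u+\lambda}\,d\mathfrak m(u)=\min_{g\in L^2(\mu)}\big\{\|f-Tg\|_{\mathcal H}^2+\lambda\|g\|^2_{L^2(\mu)}\big\},$$
where the equality follows by minimizing coordinatewise. Since $(u+\lambda)^2e^{-2u/\lambda}\le\lambda^2$,
$$\mathcal E_L(1/\lambda)\le\lambda D(\lambda)\le\lambda\|f\|_{\mathcal H}^2.\tag{1}$$

### 2.2 Preliminary results on the hemisphere

We say that a function $F$ on $\mathbb S^d$ *lifts* $f$ if $f(x)=\|\tilde x\|F(\Phi(x))$. By the change of variables of Li et al. (2024a),
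$$\|f\|_{L^2(\mu)}^2=\int qF^2,\qquad q(\Phi(x))=\|\tilde x\|^{d+3}p(x),\qquad q=0\text{ off }\mathbb S_+.$$
The weight $q$ is bounded. Under Condition 1, $q\asymp z^{a-3}$ on $\mathbb S_+$.

Let $A_0$ be the integral operator of $k_L(\omega\cdot\omega')$ on the whole sphere. Since $z=1/\|\tilde x\|$, the kernel $K_L$ corresponds to the operator $A\eta=A_0\eta+\langle\eta,z\rangle z$. Both operators commute with $\Delta$, and $A_0$ commutes with rotations. Define
$$\rho_L=\frac{2}{L(L+1)}\prod_{j=1}^{L-1}\kappa_0\big(\kappa_1^{(j)}(-1)\big).$$
This sequence decreases strictly to $0$, with $\rho_2=1/6$ and $\rho_3\approx0.0503$.

**Lemma 3.** *There is $c_L>0$ such that*
$$A=c_L(I+\rho_LJ)\Lambda^{-2r}+E,$$
*where $E:H^s\to H^{s+2r+1}$ is bounded for all $s$. Moreover, $\|\eta\|_A^2:=\langle\eta,A\eta\rangle\asymp\langle\eta,A_0\eta\rangle\asymp\|\eta\|_{-r}^2$ for real $\eta$.*

The proof is in Appendix A. Since $C_c^\infty(\mathbb S_+)$ is dense in $H_+^{-s}$ (McLean, 2000, Chapter 3),
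$$\langle\eta,G\rangle=0\quad\text{if }\eta\in H_+^{-s}\text{ and }G\in H^s\text{ vanishes on }\mathbb S_+.\tag{2}$$
By (2) and the Riesz theorem, each $F\in H^r$ has a unique *representer* $\nu_F\in H_+^{-r}$ with
$$A\nu_F=F\quad\text{on }\mathbb S_+.$$
It depends on $L$ but not on $\mu$.

Point masses in $\mathbb S_+$ belong to $H_+^{-r}$ because $r>d/2$, and their span is dense by (2). Hence the map that sends $\eta$ to the function lifted by $A\eta$ is an isometry from $(H_+^{-r},\|\cdot\|_A)$ onto $\mathcal H$. In particular, at every depth $\mathcal H$ consists of the functions with a lift in $H^r$. If $G$ lifts $g$, then $Tg$ has representer $qG$. Therefore
$$D(\lambda)=\min_\eta\Big\{\|\nu_F-\eta\|_A^2+\lambda\int_{\mathbb S_+}\eta^2/q\Big\},\tag{3}$$
where $\eta$ ranges over functions that vanish off $\mathbb S_+$.

### 2.3 Loss decay rates on $\mathbb R^d$

We call $f$ a *smooth target* if it has a lift in $C^\infty(\mathbb S^d)$. Affine functions and Schwartz functions are examples. A statement holds for *generic* smooth targets if it holds for all lifts outside a countable union of proper closed subspaces of $C^\infty(\mathbb S^d)$, which is a meagre set. Put
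$$\alpha_L=\frac1\pi\arccos\Big(\rho_L\cos\frac{\pi d}2\Big),\qquad\bar\alpha_L=\frac1\pi\arccos\rho_L,\qquad s(\alpha)=1+\frac{2\alpha}{d+a-2}.$$

**Theorem 4.** *Assume Condition 1.*

1. *If $f(x)=w\cdot x$ with $w\ne0$, then $\mathcal E_L(t)\asymp t^{-s(\alpha_L)}$ as $t\to\infty$.*
2. *Let $d$ be even. Every smooth target satisfies $\mathcal E_L(t)\lesssim t^{-s(\bar\alpha_L)}$. Generic smooth targets satisfy $\mathcal E_L(t)\asymp t^{-s(\bar\alpha_L)}$ for every $L\ge2$.*

**Theorem 5.** *Assume Condition 2.*

1. *For every nonzero affine $f$, and for generic smooth targets, the following holds at every depth $L\ge2$, for some $C$ and all large $t$:*
$$t^{-1}(\ln t)^{-C}\le\mathcal E_L(t)\le Ct^{-1}.\tag{4}$$
2. *For each $L\ge2$ there is $f\in\mathcal H$ such that $\|e^{-tT}f\|_{\mathcal H}\lesssim e^{-2\sqrt t}$ at depth $L$, while (4) holds at every other depth $L'\ge2$. If $\mu$ is Gaussian, $f$ is a smooth target.*

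**Remark 6.** The exponent $\bar\alpha_L$ increases strictly from $\bar\alpha_2\approx0.447$ and $\bar\alpha_3\approx0.484$ to the limit $1/2$. For a linear target, depth helps when $d\equiv0\pmod4$, hurts when $d\equiv2\pmod4$, and leaves the exponent unchanged when $d$ is odd. None of this can happen for uniform inputs on the sphere. There the operators of two depths commute and are comparable, so $\mathcal E_L(Ct)\le\mathcal E_{L'}(t)\le\mathcal E_L(t/C)$ for every target.

## 3 Application: Learning Rates of Over-parameterized Neural Networks

### 3.1 Setting

We observe $y_i=f(x_i)+\varepsilon_i$ for $i\le n$, with independent $x_i\sim\mu$ and $\varepsilon_i\sim N(0,\sigma^2)$, $\sigma>0$. The infinitely wide network follows
$$\partial_t\hat f_t=-\frac1n\sum_{i=1}^n\big(\hat f_t(x_i)-y_i\big)K_L(x_i,\cdot),\qquad\hat f_0=0.$$
We measure its best error along the whole training path,
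$$\mathcal R_L(n)=\inf_{t\ge0}\|\hat f_t-f\|^2_{L^2(\mu)}.$$
A lower bound on $\mathcal R_L(n)$ applies to every stopping rule, including one that knows $f$. Our upper bounds are attained at deterministic times. All bounds in this section hold with probability tending to one as $n\to\infty$.

### 3.2 The rates

**Theorem 7.** *Assume Condition 1 with $a>6$. Then, for every $L\ge2$,*
$$\mathcal R_L(n)\asymp n^{-\frac{s(d+1)}{s(d+1)+d}},$$
*where $s=s(\alpha_L)$ for nonzero linear targets, and $s=s(\bar\alpha_L)$ for generic smooth targets when $d$ is even. In the latter case, each added layer improves the rate by a positive power of $n$.*

**Theorem 8.** *Assume Condition 2.*

1. *For every nonzero affine $f$, and for generic smooth targets, at every depth $L\ge2$,*
$$n^{-\frac{d+1}{2d+1}}(\ln n)^{-C}\le\mathcal R_L(n)\le Cn^{-\frac{d+1}{2d+1}}.\tag{5}$$
2. *For each $L\ge2$, the target of Theorem 5(2) satisfies $\mathcal R_L(n)\le(\ln n)^5/n$, while (5) holds at every other depth $L'\ge2$.*

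The proofs are in Appendix B. The rate in (5) is the minimax rate over a ball of $\mathcal H$. Thus, for Gaussian inputs, even the constant function $1$ is a worst-case target up to logarithms.

### 3.3 Networks of finite width

Let $\hat f_t^{\rm NN}$ be the mirrored ReLU network of Li et al. (2024a, Section 3.1), with $L$ hidden layers of width $m$, trained by gradient flow.

**Corollary 9.** *For each depth there is $m_0(n)$ such that, for $m\ge m_0(n)$, Theorems 7 and 8 hold with $\hat f_t$ replaced by $\hat f_t^{\rm NN}\mathbf 1\{\|x\|\le m^{1/48}\}$. The cutoff is not needed for the lower bounds, nor under Condition 2.*

*Proof.* Fix the sample. Li et al. (2024a, Lemma 12 and Appendix A) show that, with probability tending to one as $m\to\infty$,
$$\sup_{t\ge0}\sup_{\|x\|\le m^{1/48}}|\hat f_t^{\rm NN}(x)-\hat f_t(x)|=O(m^{-1/24}\sqrt{\ln m}),\qquad\sup_{t\ge0}|\hat f^{\rm NN}_t(x)|\lesssim\sqrt m\,\|\tilde x\|.$$
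Also, $|f|$ and $\sup_t|\hat f_t|$ are bounded by multiples of $\|\tilde x\|\in L^2(\mu)$, so their norms outside the ball tend to $0$. Hence the truncated network converges to $\hat f_t$ in $L^2(\mu)$, uniformly in $t$ and in probability. Choose $m_0(n)$ so that these errors are below $1/n$ with probability $1-1/n$. The lower bounds use only the error inside the ball. Under Condition 2, the norm of $\sqrt m\|\tilde x\|$ outside the ball also tends to $0$. ∎

## 4 Proof of the Results on the Loss

We first construct singular distributions that $A$ annihilates on $\mathbb S_+$. They determine the regularity of representers at the equator, which in turn determines $D(\lambda)$. We write $\rho=\rho_L$.

### 4.1 Spherical harmonics

Let $Y_\ell=(\omega_1+i\omega_2)^\ell$. For each $k\ge\ell$ there is, up to scale, one spherical harmonic of degree $k$ of the form $Y_\ell P(z)$, where $P$ is a Gegenbauer polynomial. Let $\mathcal M_\ell$ be the space of distributions whose expansions involve only these harmonics.

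The projection onto $\mathcal M_\ell$ acts separately on each latitude and commutes with $A$. By uniqueness, $F\in\mathcal M_\ell$ implies $\nu_F\in\mathcal M_\ell$. For $\ell\ge1$ we have $A=A_0$ on $\mathcal M_\ell$.

The operator $X=(\omega_1+i\omega_2)\partial_z-z(\partial_1+i\partial_2)$ is a combination of infinitesimal rotations, so it commutes with $A_0$. It satisfies
$$X(Y_\ell\,\phi(z))=Y_{\ell+1}\,\phi'(z).$$
By the Gegenbauer equation, a harmonic $u\in\mathcal M_\ell$ of degree $k$ satisfies
$$\|Xu\|_0^2=C_\ell\big(k(k+d-1)-\ell(\ell+d-1)\big)\|u\|_0^2,\qquad C_\ell>0.\tag{6}$$
So $X$ maps $\mathcal M_\ell$ onto $\mathcal M_{\ell+1}$, and multiplies the coefficient of degree $k>\ell$ by a factor of order $k$. Moreover,
$$\text{if }u\in\mathcal M_\ell\text{ and }Xu=0\text{ on }\{z>0\}\text{ or on }\{z<0\},\text{ then }u=cY_\ell\text{ there.}\tag{7}$$
Indeed, apply $X^*$ and project onto $\mathcal M_\ell$. By (6) this gives $(\Delta+\ell(\ell+d-1))u=0$ on that hemisphere. Thus $u=Y_\ell\phi(z)$ is smooth there, and $\phi'=0$.

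Let $\chi_b=z_+^b/\Gamma(b+1)$, defined for all real $b$ by analytic continuation. It is supported in $\{z\ge0\}$. Let $P_k(z)$ be the zonal harmonic of degree $k$ with $P_k(1)=1$. Rodrigues' formula, $k$ integrations by parts and the beta integral give
$$\langle\chi_b,P_k\rangle=\frac{2^{-b}\pi^{r}}{\Gamma\big(1+\frac{b-k}2\big)\Gamma\big(r+\frac{b+k}2\big)}.$$
We apply the reflection formula and Stirling's formula, and use $\|P_k\|_0^{-1}=ck^{(d-1)/2}(1+O(1/k))$. The coefficient of $\chi_b$ in the orthonormal zonal basis is then
$$C_d\,\sin\Big(\frac\pi2(k-b)\Big)\,k^{-b-1}\big(1+O(1/k)\big),\tag{8}$$
where $C_d>0$ does not depend on $b$.

### 4.2 The main lemma

Put $\alpha(\ell)=\alpha_L$ for odd $\ell$ and $\alpha(\ell)=1-\alpha_L$ for even $\ell$. These numbers lie in $(0,1)$.

**Lemma 10.** *For each $\ell\ge1$ there is $\psi_\ell\in\mathcal M_\ell\cap H_+^{-r-1}$ such that $A\psi_\ell=0$ on $\mathbb S_+$ and $\|Q_N\psi_\ell\|_{-r}\asymp N^{\alpha(\ell)}$ as $N\to\infty$.*

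*Proof.* Let $\alpha=\alpha(\ell)$ and $b=\ell-r-\frac12-\alpha$. We claim that some constant $C$ satisfies
$$\big(1+(-1)^k\rho\big)\sin\frac\pi2(k-b)=C(-1)^k\sin\frac\pi2(k-b-2r)\quad\text{for all }k.\tag{9}$$
Both sides change sign under $k\mapsto k+2$, so only $k=0,1$ matter:
$$(1+\rho)\sin\frac{\pi b}2=C\sin\Big(\frac{\pi b}2+\pi r\Big),\qquad(1-\rho)\cos\frac{\pi b}2=-C\cos\Big(\frac{\pi b}2+\pi r\Big).$$
This pair is solvable exactly when $\sin\pi(b+r)=\rho\sin\pi r$. That equation reads $(-1)^{\ell+1}\cos\pi\alpha=\rho\cos(\pi d/2)$, which holds by the choice of $\alpha$.

By Lemma 3, (8) and (9), the coefficients of $A_0\chi_b-c_LCJ\chi_{b+2r}$ are $O(k^{-b-2r-2})$. Hence
$$R=X^\ell\big(A_0\chi_b-c_LCJ\chi_{b+2r}\big)\in\mathcal M_\ell$$
has coefficients $O(k^{-r+\alpha-3/2})$, and $R\in H^r$ because $\alpha<1$. Since $J\chi_{b+2r}$ vanishes on $\mathbb S_+$, we have $AX^\ell\chi_b=R$ there.

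Set $\psi_\ell=X^\ell\chi_b-\nu_R$. The coefficients of $X^\ell\chi_b$ have modulus of order $|\sin\frac\pi2(k-b)|\,k^{r+\alpha-1/2}$. So $\|Q_NX^\ell\chi_b\|_{-r}\asymp N^\alpha$, while $\|Q_N\nu_R\|_{-r}\to0$. ∎

**Corollary 11.** *If $F=w_1\omega_1+\dots+w_d\omega_d\neq0$, then $\|Q_N\nu_F\|_{-r}\asymp N^{-\alpha_L}$.*

*Proof.* Choose $\eta\in\mathcal M_1$ with $X\eta=\psi_2$. By (7), after subtracting a multiple of $Y_1$, we may assume that $\eta$ is supported in $\{z\ge0\}$. By (6),
$$\|Q_N\eta\|_{-r}\asymp N^{\alpha(2)-1}=N^{-\alpha_L},$$
so $0\ne\eta\in H_+^{-r}$. On $\mathbb S_+$ we have $XA\eta=A\psi_2=0$, hence $A\eta=cY_1$ there by (7). Thus $\eta=c\,\nu_{Y_1}$, and $c\ne0$.

Now $\nu_{Y_1}=\nu_{\omega_1}+i\nu_{\omega_2}$. Up to scale, $\nu_{\omega_1}$, $\nu_{\omega_2}$ and $\nu_F$ are images of one another under rotations that fix the poles. This gives the claim. ∎

### 4.3 Regularity of the representer

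Let $U_h$ be transport along the flow of $\nabla z$ for time $h$, multiplied by the square root of the Jacobian. This is a unitary group on $L^2$, generated by a first-order differential operator. It satisfies $JU_h=U_{-h}J$, and it moves the equator to $\{z=\tanh h\}$.

For $|h|\le1$ we have $\|(U_h-I)u\|_s\lesssim|h|\|u\|_{s+1}$. The operator $\Lambda^s$ is pseudodifferential of order $s$ (Seeley, 1967), and so is its commutator with the generator. Duhamel's formula therefore gives $\|[\Lambda^s,U_h]u\|_0\lesssim|h|\|u\|_s$.

Fix a real $F\in H^{r+1}$ and put
$$\nu=\nu_F,\qquad v=\Lambda^{-r}\nu,\qquad G=A\nu-F,\qquad\delta(h)=\|(U_h-I)v\|_0.$$
The function $G$ vanishes on $\mathbb S_+$. By Lemma 3, $\Lambda^rG=c_L(I+\rho J)v+v_1$ with $v_1\in H^1$. Hence, with errors measured in $L^2$,
$$\begin{aligned}\Lambda^{-r}(U_h-I)\nu&=(U_h-I)v+O(|h|),\\ \Lambda^r(U_h-I)G&=c_L(U_h-I)(I+\rho J)v+O(|h|).\end{aligned}\tag{10}$$
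Note that $\|(U_h-I)Jv\|_0=\delta(-h)=\delta(h)$. So both expressions in (10) have norm $O(\delta(h)+|h|)$.

For small $h>0$, let $M_h$ be convolution with a standard smooth zonal mollifier of geodesic radius $h/4$. It is self-adjoint and commutes with $A$. Its eigenvalue in degree $k$ is $1+O(hk)$, and is also $O((1+hk)^{-j})$ for every $j$.

**Lemma 12.** *As $h\downarrow0$:*

1. *$\|(I-M_h)\nu\|_{-r}\lesssim\delta(h)+h$. Consequently, $\|Q_N\nu\|_{-r}\lesssim\delta(h)+h$ for $N\ge C/h$.*
2. *If $\langle\psi_\ell,F\rangle\ne0$, then $\delta(h)\gtrsim h^{\alpha(\ell)}$. In particular, $\nu\notin H^{-r+1}$.*
3. *$\delta(h)\lesssim h^{\bar\alpha_L}$.*

*Proof.* (1) Let $S=I-M_h$ and $\xi=\|S\nu\|_{-r}$. The support of $S^2U_h\nu$ lies in $\mathbb S_+$, so $\langle SU_h\nu,SG\rangle=0$. Therefore
$$\|S\nu\|_A^2=\langle S\nu,SF\rangle+\langle S(I-U_h)\nu,SG\rangle.$$
Here $\|SF\|_r\lesssim h$ and $\|SG\|_r\lesssim\xi+h$. This gives $\xi^2\lesssim\xi h+(\delta(h)+h)(\xi+h)$, which is the first claim. The second follows because the eigenvalues of $M_h$ are at most $1/2$ in degrees above $C/h$.

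(2) We have $\langle M_h\psi_\ell,AU_h\nu\rangle=\langle A\psi_\ell,M_hU_h\nu\rangle=0$, since $M_hU_h\nu\in C_c^\infty(\mathbb S_+)$. We also have $\langle M_h\psi_\ell,U_{-h}G\rangle=0$, since the supports are disjoint. Thus
$$\langle M_h\psi_\ell,F\rangle=\big\langle M_h\psi_\ell,\;A(I-U_h)\nu-(I-U_{-h})G\big\rangle.$$
The left side has a nonzero limit. Lemma 10 gives $\|M_h\psi_\ell\|_{-r}\lesssim h^{-\alpha(\ell)}$, so the right side is $O(h^{-\alpha(\ell)}(\delta(h)+h))$. The bound follows because $\alpha(\ell)<1$. If $\nu$ were in $H^{-r+1}$, we would have $\delta(h)\lesssim h$, a contradiction.

(3) For $\tau\ge0$, (2) gives $\langle(I-U_\tau)\nu,G\rangle=0$. We use (10) and $v_1\in H^1$ when $\tau\le1$, and unitarity when $\tau\ge1$, to obtain
$$|\langle(I-U_\tau)v,(I+\rho J)v\rangle|\lesssim\min(\tau,1).\tag{11}$$
Write $U_\tau=e^{-i\tau W}$ with $W$ self-adjoint, so that $JW=-WJ$. Let $\mathfrak n$ be the spectral measure of $v$ with respect to $W$. Put $\alpha=\bar\alpha_L<1/2$ and
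$$\varphi(\zeta)=\Big(\frac{\zeta}{1+h\zeta}\Big)^{2\alpha}.$$
This is a bounded Bernstein function with $\varphi(0)=0$, being a composition of two Bernstein functions. Hence, for $\operatorname{Re}\zeta\ge0$,
$$\varphi(\zeta)=\int_0^\infty(1-e^{-\tau\zeta})\,\vartheta(d\tau),$$
where $\vartheta\ge0$ and $\int\min(\tau,1)\,d\vartheta\le2\varphi(1)\le2$. Integrating (11) against $\vartheta$ gives
$$|\langle\varphi(iW)v,(I+\rho J)v\rangle|\le C,$$
with $C$ independent of $h$.

The function $|\varphi(i\xi)|$ is even in $\xi$, so $|\varphi(iW)|^{1/2}$ commutes with $J$. By Cauchy–Schwarz, $|\langle\varphi(iW)v,Jv\rangle|\le\int|\varphi(i\xi)|\,d\mathfrak n$. It follows that
$$\int\big(\cos\arg\varphi(i\xi)-\rho\big)\,|\varphi(i\xi)|\,d\mathfrak n(\xi)\le C.$$
Now $|\arg\varphi(i\xi)|=2\alpha(\frac\pi2-\arctan h|\xi|)\le\pi\alpha$ and $\cos\pi\alpha=\rho$. The integrand is therefore nonnegative. For $|\xi|\ge1/h$ it is at least $(\cos\frac{\pi\alpha}2-\rho)(\sqrt2h)^{-2\alpha}$. Thus $\mathfrak n\{|\xi|\ge1/h\}\lesssim h^{2\alpha}$ for all $h\le1$, and
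$$\delta(h)^2\le\int\min(4,h^2\xi^2)\,d\mathfrak n\lesssim h^{2\alpha}.\qquad∎$$

### 4.4 Polynomial tails

**Lemma 13.** *Assume Condition 1, and let $0<\alpha<1$ and $\lambda=h^{d+a-2}$. If $\delta(h)\lesssim h^\alpha$, then $D(\lambda)\lesssim h^{2\alpha}$. If $\delta(h)\asymp h^\alpha$, then $D(\lambda)\asymp h^{2\alpha}$.*

*Proof.* Note that $\lambda=h^{2r}h^{a-3}$.

*Upper bound.* Lemma 12(1) gives $\|Q_N\nu\|_{-r}\lesssim N^{-\alpha}$. Summing over dyadic $N$, we get $\|M_h\nu\|_0\lesssim h^{\alpha-r}$. Take $\eta=U_hM_h\nu$ in (3). Then $\|\nu-\eta\|_{-r}\lesssim h^\alpha$. Also, $\eta$ is supported in $\{z\ge h/2\}$, where $q\gtrsim h^{a-3}$. Hence $\lambda\int\eta^2/q\lesssim h^{2\alpha}$.

*Lower bound.* Let $g=(U_h-I)G$. It is supported in $\{z\le\tanh h\}$, and $\|g\|_r\lesssim h^\alpha$. By (2) and unitarity, $\langle U_h\nu,g\rangle=0$. Therefore (10) gives
$$-\langle\nu,g\rangle=\langle(U_h-I)\nu,(U_h-I)G\rangle\ge c_L(1-\rho)\delta(h)^2-O(h^{1+\alpha})\gtrsim h^{2\alpha}.$$
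For $j\ge1$, the function $U_{-jh}g$ vanishes on $\mathbb S_+$. So $g=(I-U_{-h})^{d+1}g$ there. This operator has norm $O(1)$ on $L^2$ and norm $O(h^{2r})$ from $H^{2r}$ to $L^2$. By interpolation,
$$\int qg^2\lesssim h^{a-3}h^{2r}\|g\|_r^2\lesssim\lambda h^{2\alpha}.$$
With $\eta$ the minimizer in (3), we conclude that
$$h^{2\alpha}\lesssim|\langle\nu,g\rangle|\le\|\nu-\eta\|_{-r}\|g\|_r+\Big(\int\eta^2/q\Big)^{1/2}\Big(\int qg^2\Big)^{1/2}\lesssim D(\lambda)^{1/2}h^\alpha.\qquad∎$$

**Proof of Theorem 4.** For a linear target, split $v$ at degree $1/h$. Corollary 11 then gives $\delta(h)\lesssim h^{\alpha_L}$. The reverse bound follows from Corollary 11 and Lemma 12(1).

For even $d$, one of $\ell=1,2$ has $\alpha(\ell)=\bar\alpha_L$. By Lemma 12, we always have $\delta(h)\lesssim h^{\bar\alpha_L}$, and $\delta(h)\asymp h^{\bar\alpha_L}$ unless $\langle\psi_\ell,F\rangle=0$. This excludes one proper closed subspace for each $L$.

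The upper bounds now follow from Lemma 13 and (1). For the lower bounds, Lemma 13 gives $D(\lambda)\asymp\lambda^\theta$, where $\theta=s-1\in(0,1)$ and $s$ is the claimed exponent. Then $\mathfrak m[0,u]\le2D(u)\lesssim u^\theta$. So the part of the integral defining $D(\lambda)$ outside $[\lambda/B,B\lambda]$ is $O(B^{-\theta}+B^{\theta-1})\lambda^\theta$. For a large fixed $B$, this forces $\mathfrak m[\lambda/B,B\lambda]\gtrsim\lambda^\theta$. Hence $\mathcal E_L(1/\lambda)\gtrsim\lambda^{1+\theta}$. ∎

### 4.5 Light tails

For light tails, any failure of smoothness of the representer forces the worst-case exponent.

**Lemma 14.** *Assume Condition 2. If $F\in H^{r+j}$ and $\nu_F\notin H^{-r+j}$ for some integer $j\ge1$, then (4) holds.*

*Proof.* The upper bound is (1). For the lower bound, let $f_\lambda=T(T+\lambda)^{-1}f$, let $\nu_\lambda$ be its representer, and put $G_\lambda=A\nu_\lambda-F$. Since $f_\lambda=T(f-f_\lambda)/\lambda$, we have $\nu_\lambda=-qG_\lambda/\lambda$. As $\lambda\to0$, $\nu_\lambda\to\nu_F$ in $H^{-r}$, so $G_\lambda$ is bounded in $H^r\subset L^\infty$. Put
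$$e(\lambda)=\|f-f_\lambda\|_{L^2(\mu)}^2=\int qG_\lambda^2,\qquad h=\ln^{-\gamma(\gamma+2)}(1/\lambda).$$
We claim that $e(\lambda)\ge\lambda h^{2j}$ for all small $\lambda$.

Let $\bar q=\max(q,\lambda^2)$. Where $q\ge\lambda^2$, Condition 2 gives $\|\tilde x\|\lesssim\ln^\gamma(1/\lambda)$. The differential of $\Phi^{-1}$ has norm at most $\|\tilde x\|^2$, so $\ln\bar q$ is $O(1/h)$-Lipschitz on the sphere.

Let $R_\tau$ be the group of rotations in a coordinate plane, with generator $Z$. For integers $|i|\le j$, we have $R_{ih}\bar q\asymp\bar q$. By Cauchy–Schwarz,
$$|\langle\nu_\lambda,R_{ih}G_\lambda\rangle|\lesssim\lambda^{-1}\int\bar qG_\lambda^2\lesssim e(\lambda)/\lambda+\lambda.$$
Put $\partial_h=(R_h-I)/h$, which commutes with $A_0$. Apply $\partial_h^j$ to the identity
$$A_0\nu_\lambda=F-\langle\nu_\lambda,z\rangle z+G_\lambda$$
and pair with $\partial_h^j\nu_\lambda$. This gives
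$$\|\partial_h^j\nu_\lambda\|_{-r}^2\lesssim\|\partial_h^j\nu_\lambda\|_{-r}+h^{-2j}\big(e(\lambda)/\lambda+\lambda\big).$$
Suppose the claim fails along a sequence $\lambda\to0$. Then $\partial_h^j\nu_\lambda$ is bounded in $H^{-r}$ along it, and converges to $Z^j\nu_F$ as a distribution. So $Z^j\nu_F\in H^{-r}$ for every coordinate plane. The operator $\sum_ZZ^{2j}$ is elliptic and maps $\nu_F$ into $H^{-r-j}$. Thus $\nu_F\in H^{-r+j}$, a contradiction.

We have shown that $e(\lambda)\ge\lambda\ln^{-C}(1/\lambda)$. On the other hand, splitting at $u=1/t$ gives
$$e(\lambda)=\int\frac{\lambda^2u}{(u+\lambda)^2}\,d\mathfrak m(u)\le8\,\mathcal E_L(t)+\lambda^2t\|f\|_{\mathcal H}^2.$$
Taking $\lambda=t^{-1}(\ln t)^{-C-1}$ yields $\mathcal E_L(t)\gtrsim t^{-1}(\ln t)^{-2C-1}$. ∎

**Proof of Theorem 5.** (1) The generic statement follows from Lemma 12(2) with $\ell=1$ and Lemma 14.

An affine $f\ne0$ lifts to a harmonic $F$ of degree one, so $(\Delta+d)F=0$. Suppose $\nu_F\in H^{-r+2}$. Then $(\Delta+d)\nu_F$ lies in $H_+^{-r}$ and represents $0$, so it vanishes. Thus $\nu_F$ is a harmonic of degree one that vanishes on $\{z<0\}$. This forces $\nu_F=0$ and $f=0$, a contradiction. So Lemma 14 applies with $j=2$.

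(2) Fix $L'\ne L$, and mark the objects of depth $L'$ with a prime. We first show that $A\psi'_\ell$ does not vanish identically on $\mathbb S_+$ when $\ell$ is large.

Suppose it does, and put $u=\Lambda^{-2r}\psi_\ell'\in L^2$. Lemma 3 gives, on $\mathbb S_+$,
$$u+\rho_LJu=-E\psi'_\ell/c_L,\qquad u+\rho_{L'}Ju=-E'\psi'_\ell/c_{L'}.$$
Since $\rho_L\ne\rho_{L'}$, we can solve for $u$ and $Ju$ on $\mathbb S_+$, which determines $u$ almost everywhere on the sphere. Hence $\|u\|_0\le C\|u\|_{-1}$, with $C$ independent of $\ell$. But $u\ne0$ involves only degrees $k\ge\ell$, so $\|u\|_{-1}\le\|u\|_0/\ell$. This is impossible for $\ell>C$. Fix such an $\ell$.

For $g\in L^2(\mu)$, let $f=Te^{-T^{-1}}g$, where $T$ is the operator of depth $L$. It is injective by Lemma 3. If $G_1$ lifts $e^{-T^{-1}}g$, then $f$ has the lift $F=A(qG_1)\in H^{2r}\subset H^{r+1}$, and
$$\langle\psi'_\ell,F\rangle=\int qG_1\,A\psi_\ell'.$$
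This is a continuous linear functional of $g$. It is nonzero because $q>0$ on $\mathbb S_+$ and $e^{-T^{-1}}$ has dense range. By Baire's theorem, some $g$ avoids the kernels of these functionals for all $L'\ne L$. For this $g$, Lemmas 12(2) and 14 give (4) at every depth $L'\ne L$.

At depth $L$,
$$\|e^{-tT}f\|_{\mathcal H}\le\sup_{u>0}e^{-tu-1/u}\,\|Tg\|_{\mathcal H}=e^{-2\sqrt t}\|Tg\|_{\mathcal H}.$$
Finally, if $\mu$ is Gaussian then $q\in C^\infty(\mathbb S^d)$. Since $f$ lies in the range of every power of $T$, and each factor gains $2r$ derivatives, $F$ is smooth. ∎

## 5 Conclusion

Equal eigenvalue decay and equal RKHSs do not make networks of different depths statistically equivalent on $\mathbb R^d$. For light tails, each depth is almost quadratically faster than all the others on some target. For polynomial tails in even dimensions, the generic rate improves strictly with depth.

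The results are asymptotic in $n$ for fixed $d$ and $L$. The gaps between the exponents in Theorem 7 are numerically small, unlike the gap in Theorem 8. We have not determined the logarithmic factor in (5), the sample rates for $a\le6$, or the smallest width for which Corollary 9 holds.

## Appendix A. Auxiliary Results on the NTK

**Proof of Lemma 3.** We refine the endpoint analysis of Bietti and Bach (2021) to obtain an error term. Let $g(\theta)=\arccos\kappa_1(\cos\theta)$. Then
$$2\sin^2\frac{g(\theta)}2=\int_0^\theta\Big(1-\frac\tau\pi\Big)\sin\tau\,d\tau.$$
The right side is at most $1$, and equals $\theta^2$ times a positive smooth function. So $g\in C^\infty[0,\pi]$, with $g(0)=0$, $g'(0)=1$ and $g'(\pi)=0$. With $g_j$ the $j$-th iterate of $g$, the function
$$\phi(\theta)=k_L(\cos\theta)=\sum_{i=0}^L\cos g_i(\theta)\prod_{j=i}^{L-1}\Big(1-\frac{g_j(\theta)}\pi\Big)$$
is smooth on $[0,\pi]$. Its endpoint derivatives are
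$$\phi'(0)=-\frac{L(L+1)}{2\pi},\qquad\phi'(\pi)=\frac1\pi\prod_{j=1}^{L-1}\Big(1-\frac{g_j(\pi)}\pi\Big)=-\rho_L\,\phi'(0).$$
Near $u=\pm1$, the function $k_L$ is smooth in the variable $\sqrt{1\mp u}$. Taylor's theorem gives, for every $N$,
$$k_L(u)=\sum_{j<N}\big(a_j(1-u)^{j+1/2}+a_j'(1+u)^{j+1/2}\big)+R_N(u),\qquad R_N\in C^N[-1,1],$$
with $a_0=\sqrt2\phi'(0)<0$ and $a_0'=-\sqrt2\phi'(\pi)=\rho_La_0$.

By the Funk–Hecke and Rodrigues formulas, the kernel $(1\mp u)^\tau$ has the following eigenvalue in degree $k$:
$$(\pm1)^k\,\frac{2^{d+\tau}\pi^{d/2}\,\Gamma(\tau+d/2)}{\Gamma(-\tau)}\cdot\frac{\Gamma(k-\tau)}{\Gamma(k+d+\tau)}.$$
For even $N$, the eigenvalues of $R_N$ are $O(k^{-N})$. Since $\Gamma(-1/2)<0$, the eigenvalues of $A_0$ are
$$c_L\big(1+(-1)^k\rho_L\big)k^{-2r}+O(k^{-2r-1}),\qquad c_L>0.$$
The rank-one term is smoothing, so this proves the decomposition of $A$.

It also shows that the eigenvalues of $A_0$ are positive for large $k$. The Taylor coefficients of $k_L$ are nonnegative, as are those of $\kappa_0$ and $\kappa_1$. The kernel $u^j$ has positive eigenvalues in the degrees $j,j-2,\dots$ and zero eigenvalues otherwise. So positivity in degree $k+2$ implies positivity in degree $k$. All eigenvalues are therefore positive, which gives the norm equivalences. ∎

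## Appendix B. Omitted Proofs

**Proposition 15.** *Assume Condition 1 with $a>6$, or Condition 2. Let $f\in\mathcal H$ and $n^{1/4}\le t_n\le n^{3/5}$, and put $\lambda=1/t_n$ and $V=t_n^{1/\beta}/n$. There is $C_0$ such that the following hold with probability tending to one.*

1. *$\|\hat f_{t_n}-f\|_{L^2(\mu)}^2\lesssim\lambda D(\lambda)+V$.*
2. *If $\mathcal E_L(t_n)\ge C_0V$ and $n^{-1/40}\lambda D(\lambda)=o(\mathcal E_L(t_n))$, then $\mathcal R_L(n)\gtrsim V$.*

*Proof.* Regard $T$ as an operator on $\mathcal H$, so that $\|g\|^2_{L^2(\mu)}=\langle g,Tg\rangle_{\mathcal H}$. With $K_x=K_L(x,\cdot)$, put
$$\hat T=\frac1n\sum_iK_{x_i}\otimes K_{x_i},\qquad\zeta=\frac1n\sum_i\varepsilon_iK_{x_i},\qquad\phi_t(u)=\frac{1-e^{-tu}}u.$$
Then $\hat f_t-f=-g_t+\phi_t(\hat T)\zeta$, where $g_t=e^{-t\hat T}f$.

*Step 1: concentration.* We use the operator Bernstein inequality (Minsker, 2017; Tropp, 2015, Chapter 7) in the following form. Suppose that i.i.d. positive operators have norm at most $B$ and mean $\preceq S$, where $1/2\le\|S\|\le1$. Then, for $\epsilon\le1$, their average is farther than $\epsilon$ from its mean with probability at most $C\operatorname{tr}(S)e^{-cn\epsilon^2/B}$.

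Apply it to $(T+\lambda)^{-1/2}(K_x\otimes K_x)(T+\lambda)^{-1/2}\mathbf 1\{\|x\|\le n^{1/6}\}$. Here $B\lesssim n^{14/15}$, and $S=T(T+\lambda)^{-1}$ has trace of order $t_n^{1/\beta}$. Since $\mathbb E\|x\|^6<\infty$, the truncation removes no sample with probability tending to one, and it changes the mean by $O(n^{-1/15})$. So, with $\epsilon=n^{-1/40}$ and probability tending to one,
$$-\epsilon(T+\lambda)\preceq\hat T-T\preceq\epsilon(T+\lambda),\qquad\operatorname{tr}\hat T(T+\lambda)^{-1}\lesssim t_n^{1/\beta}.\tag{12}$$
The trace bound follows from Chebyshev's inequality for the truncated summands. We work on this event. In particular,
$$\hat D:=\lambda\langle f,(\hat T+\lambda)^{-1}f\rangle_{\mathcal H}\le2D(\lambda).$$

*Step 2: the bias.* As in (1),
$$\|g_{t_n}\|^2_{L^2(\mu)}\le2\langle g_{t_n},(\hat T+\lambda)g_{t_n}\rangle_{\mathcal H}\le2\lambda\hat D.$$
Let $\hat{\mathcal E}(t)=\langle g_t,\hat Tg_t\rangle_{\mathcal H}$, which decreases in $t$. We compare it with $\mathcal E_L$ by a contour integral, following Li et al. (2024b). For $w$ on the rays $-\lambda+\mathbb R_+e^{\pm i\pi/4}$ and $u\ge0$, we have $|u-w|\ge(u+\lambda)/\sqrt2$. The resolvent identity and (12) give
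$$\big|\langle f,[(\hat T-w)^{-1}-(T-w)^{-1}]f\rangle_{\mathcal H}\big|\lesssim\epsilon D(\lambda)/\lambda.$$
Integrating against $we^{-2w/\lambda}$ yields $|\hat{\mathcal E}(t_n)-\mathcal E_L(t_n)|\lesssim\epsilon\lambda D(\lambda)$.

By (12), and by splitting the spectrum of $\hat T$ at $\lambda$,
$$(1+\epsilon)\|g_t\|^2_{L^2(\mu)}\ge\hat{\mathcal E}(t)-\epsilon\lambda\|g_t\|^2_{\mathcal H}\ge(1-\epsilon)\hat{\mathcal E}(t)-2\epsilon\lambda\hat D.$$
Under the hypotheses of part 2, it follows that $\|g_t\|_{L^2(\mu)}^2\ge\mathcal E_L(t_n)/2$ for all $t\le t_n$.

*Step 3: the noise for $t\le t_n$.* Here $\phi_t(u)\le2/(u+\lambda)$, so
$$\sup_{t\le t_n}\|\phi_t(\hat T)\zeta\|^2_{L^2(\mu)}\le8\|(\hat T+\lambda)^{-1/2}\zeta\|_{\mathcal H}^2.$$
Given the inputs, the right side is $8\sigma^2/n$ times a weighted sum of independent $\chi^2_1$ variables. The weights lie in $[0,1]$, and their sum is $O(t_n^{1/\beta})$ by (12). By Chebyshev's inequality, the right side is at most $C_1V$ with probability tending to one. This proves part 1. With $C_0=8C_1$, it also proves the bound of part 2 for $t\le t_n$.

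*Step 4: the noise for $t\ge t_n$.* Given the inputs, $T^{1/2}\phi_t(\hat T)\zeta$ is Gaussian. Its covariance has the same nonzero eigenvalues as $\frac{\sigma^2}nPTP$, where $P=\hat T^{1/2}\phi_t(\hat T)$.

By (12), the spectral subspace $\{\hat T\ge\lambda\}$ has dimension $N\gtrsim t_n^{1/\beta}$. On this subspace the quadratic form of $PTP$ is at least $\frac12(1-e^{-1})^2\ge\frac16$. So the covariance has $N$ eigenvalues of size at least $\sigma^2/(6n)$.

A standard normal $\xi$ satisfies $\mathbb Ee^{-(\xi+c)^2}\le3^{-1/2}$ for every $c$. Markov's inequality therefore gives, for each $t\ge t_n$,
$$\mathbb P\Big(\|\hat f_t-f\|_{L^2(\mu)}^2\le\frac{\sigma^2N}{24n}\ \Big|\ x_1,\dots,x_n\Big)\le e^{-N/4}.\tag{13}$$

It remains to make this uniform in $t$. The points $\Phi(x_i)$ have a bounded density, so they are $n^{-2}$-separated with probability tending to one. A bump function of height one and radius $n^{-2}$ has $H^r$ norm $O(n)$. Test a combination of the point masses against the bump at its largest coefficient. By Lemma 3, the kernel matrix then has smallest eigenvalue $\gtrsim n^{-3}$. Hence, with probability tending to one,
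$$\|\partial_t\hat f_t\|_{\mathcal H}=\|e^{-t\hat T}(\hat Tf+\zeta)\|_{\mathcal H}\le n\,e^{-ct/n^4}.$$
A grid of spacing $n^{-2}$ in $[t_n,n^5]$ thus approximates the path $(\hat f_t)_{t\ge t_n}$ to within $O(1/n)=o(\sqrt V)$. A union bound over the grid in (13) completes the proof. ∎

**Proof of Theorem 7.** By Theorem 4 and Lemma 13, $\mathcal E_L(t)\asymp D(1/t)/t\asymp t^{-s}$. Apply Proposition 15 with $t_n=c\,n^{\beta/(s\beta+1)}$, where $c>0$ is small enough that $\mathcal E_L(t_n)\ge C_0V$. The exponent of $n$ lies in $(1/3,3/5)$, because $1<s<2$ and $d\ge2$. Both bounds are of order $n^{-s\beta/(s\beta+1)}$. ∎

**Proof of Theorem 8.** Whenever (4) holds, Proposition 15 gives (5). For the upper bound, take $t_n=n^{(d+1)/(2d+1)}$. For the lower bound, divide this time by a sufficiently large power of $\ln n$.

For the target of Theorem 5(2) at depth $L$, Duhamel's formula gives
$$\|\hat f_t-f\|_{\mathcal H}\le\|e^{-tT}f\|_{\mathcal H}+t\|\hat T-T\|\,\|f\|_{\mathcal H}+t\|\zeta\|_{\mathcal H}.$$
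Both $\|\hat T-T\|$ and $\|\zeta\|_{\mathcal H}$ have second moment $O(1/n)$. At $t=\ln^2n$, the squared error is therefore $O_{\mathbb P}(\ln^4n/n)$. ∎
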